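# The Sharp Threshold for Slice Selection in Longitudinal Tensor Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Longitudinal tensor regression is used to decide which locations, signal types and time lags affect an outcome. Chen et al. (2022) model the coefficient as a sum of tensors, each supported on a few slices of one mode. We determine when these slices can be identified from Gaussian covariates in high dimensions. The boundary, including its constant, is given by a fixed-point equation for a matrix indexed by visits. Above it, a polynomial-time algorithm finds all active feature slices and lags without knowing their number, their strengths or the within-subject covariance. Below it, every procedure fails with probability tending to one. The result holds profile by profile, and it allows crossing slices, strengths of different polynomial orders and dense random lag slices. Without dense lag slices, the weakest feature slice costs roughly the square root of its size in observations, while a very strong slice costs an amount proportional to its size.

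**Keywords** *group sparsity; longitudinal data; phase transition; support recovery; tensors*

## 1 Introduction

Neuroimaging studies record a large array at every visit, and they usually follow few subjects. Investigators mainly want to know which brain areas, frequency bands and earlier visits matter. Each of these corresponds to a slice of a coefficient tensor.

Chen et al. (2022) formalized this task by decomposing the coefficient into slice-sparse components. They fitted it with a penalized quadratic inference function (QIF; Qu et al., 2000). Their asymptotic theory fixes the dimension, and their support theorem concerns an auxiliary problem centered at the true coefficient. Their fMRI example has 147 subjects and about 800 coefficients, so the QIF covariance matrix is singular there. This leaves open how many subjects slice selection requires.

High-dimensional guarantees for group-sparse and slice-sparse regression usually pass through estimation (Lounici et al., 2011; Raskutti et al., 2019; Liu et al., 2025). Their design conditions require at least as many observations as nonzero coefficients. Group selection is well understood in sequence models, where coefficients are observed directly (Ingster and Stepanova, 2014; Butucea et al., 2023). In regression, every coefficient that has not been learned acts as noise for the others. Ndaoud and Tsybakov (2020) treat this effect for single coordinates. Closest to our problem, Ramesh et al. (2021) obtain a square-root law, up to constants, for multi-task designs with coefficients of comparable size.

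This paper determines the exact boundary with overlapping slices, lagged covariates and correlated visits. As far as we know, it is new even for one visit and disjoint groups. With $d$ groups of size $B$, active energies $\rho_1\le\dots\le\rho_s$ and noise variance $\sigma^2\ge0$, the critical sample size is

$$m^*=\sigma^2\gamma+\sum_{g=1}^s\frac{B\gamma\rho_g}{B+\gamma\rho_g},\qquad \gamma=\max_{r\le s}\frac{2\sqrt B\,(\sqrt{\log d}+\sqrt{\log r})}{\rho_r}.\tag{1}$$

Screening by marginal correlations pays the full $\gamma\rho_g$ for every group and can be worse by any power of $d$. Our algorithm learns strong slices, partly learns intermediate ones, and tests weak ones, using almost the whole sample for each task.

Several ingredients are borrowed. The fixed-point equation is a matrix form of the effective interference equation of Tse and Hanly (1999), and we derive it by the method of Silverstein and Bai (1995). Blockwise linear shrinkage was used for estimation by Donoho et al. (2013) and Ignatiadis and Lolas (2020). Our statistic is a variance-component score statistic (Lin, 1997). We also use Gaussian conditioning as in Bayati and Montanari (2011), added noise to permit data reuse as in Dwork et al. (2015), and the interpolation argument of Nourdin et al. (2014).

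## 2 Method

**Notations.** We write $\preceq$ for the semidefinite order and $\|\cdot\|$ for the operator norm. For positive semidefinite matrices, $X=(1+O(\eta))Y$ denotes two-sided bounds in this order. We call $X$ *balanced* if $X\succeq c\,(\operatorname{tr}X)I$. Positive constants $c,C$, and those in $\lesssim$ and $\asymp$, do not depend on $d$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(d^{-k})$ for every $k$. We write $X=\tilde O(Y)$ if $\|X\|\le d^\kappa Y$ w.o.p. for every $\kappa>0$.

### 2.1 The Latent Slice Model

Features form a $d_0\times d_1\times\dots\times d_K$ array with $p$ entries. A *slice* is the set of features obtained by fixing the index of one of the modes $1,\dots,K$. Mode 0 is not selected and may have length one. Thus $K=1$ is ordinary group sparsity. There are $d=d_1+\dots+d_K$ slices. Slice $g$ has $B_g$ features, and we put $B=p/d$.

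Each of $m$ subjects has $n$ outcomes, and each outcome depends on $L$ consecutive records. The histories $x_{ij}\in\mathbb R^{n+L-1}$, for subject $i$ and feature $j$, are i.i.d. centered Gaussian vectors with a known nonsingular covariance. Let $A_{ij}$ be the $n\times L$ matrix with $(a,\ell)$ entry $x_{ij}(a+L-\ell)$. We observe the histories and

$$y_i=\sum_{j=1}^pA_{ij}w_j+\varepsilon_i,\qquad \varepsilon_i\sim N(0,R),\qquad W=U_0+\sum_{g\in\mathcal S}U_g .\tag{2}$$

The errors are independent across subjects and of the histories, and $R$ is unknown. The $p\times L$ matrix $W$, with rows $w_j^\top$, is the coefficient tensor unfolded along the lag mode.

The set $\mathcal S$ consists of $s$ active feature slices. Each $U_g$ is deterministic, and its rows $u_{gj}^\top$ vanish outside $g$. Its *lag profile* is $P_g=U_g^\top U_g$, which may be singular. Its energy is $\rho_g=\operatorname{tr}P_g$.

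The component $U_0$ contains the lag slices, which involve all features. As in the simulations of Chen et al. (2022), it is Gaussian. Its rows are i.i.d. $N(0,V_0)$, independent of histories and errors, with $V_0\succeq0$ unknown. The active lag slices are $\mathcal L=\{\ell:(V_0)_{\ell\ell}>0\}$. The goal is to recover $(\mathcal S,\mathcal L)$.

### 2.2 The Effective Precision

Let $\mathcal T(V)=\mathbb E A_{11}VA_{11}^\top$, $\mathcal T^*(M)=\mathbb EA_{11}^\top MA_{11}$ and $\phi_\Gamma(V)=V(I+\Gamma V)^{-1}$. For real $m>0$ and an $n\times n$ matrix $S\succ0$, define

$$\begin{gathered}E(\Gamma)=p\,\phi_\Gamma(V_0)+\sum_{g\in\mathcal S}B_g\,\phi_\Gamma(P_g/B_g),\\ \Gamma_m(S)=m\mathcal T^*(S^{-1}),\qquad \Phi_m(S)=R+\mathcal T\big(E(\Gamma_m(S))\big).\end{gathered}\tag{3}$$

Informally, residuals with covariance $S$ measure each $w_j$ with precision $\Gamma_m(S)$. The part of $W$ left unlearned at that precision produces residual covariance $\Phi_m(S)$. We call $S$ *$m$-admissible* if $S\succeq\Phi_m(S)$.

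For an $L\times L$ matrix $\Lambda\succeq0$, put

$$a_g(\Lambda)=\frac{\|P_g^{1/2}\Lambda P_g^{1/2}\|_F}{\sqrt{2B_g}},\qquad \psi(\Lambda)=\min_{1\le r\le s}\frac{a_{(r)}(\Lambda)}{\sqrt{2\log d}+\sqrt{2\log r}},\tag{4}$$

where $a_{(1)}\le\dots\le a_{(s)}$ are the ordered values. Both functions increase with $\Lambda$. The *margin* of $m$ subjects is

$$\mu(m)=\sup\Big\{\psi\big((V_0+\Gamma_m(S)^{-1})^{-1}\big):S\text{ is }m\text{-admissible}\Big\}.\tag{5}$$

## 3 Asymptotic Analysis

Let $d\to\infty$ with $K,n,L$ and the law of $x_{ij}$ fixed. We use the following conditions, for an arbitrarily small fixed $c_0\in(0,1/2)$.

1. We have $d_k\ge c_0d$ for $k\ge1$, $\ d^{c_0}\le B\le d^{1/c_0}$, and $1\le s\le d^{1-c_0}$.
2. We have $R\succeq c_0(\operatorname{tr}R)I$. The quantities $m,\operatorname{tr}R,\operatorname{tr}V_0,\rho_g,1/\rho_g$ are at most $d^{1/c_0}$. If $V_0\ne0$, then $\operatorname{tr}R\ge d^{-1/c_0}$.
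3. For $g\in\mathcal S$, every row satisfies $u_{gj}u_{gj}^\top\preceq d^{-c_0}P_g$, and every slice $h\neq g$ satisfies $\sum_{j\in h}u_{gj}u_{gj}^\top\preceq d^{-c_0}P_g/s$.
4. For $\ell\in\mathcal L$, $(V_0)_{\ell\ell}\ge d^{-1/3}\rho_{\min}/B$.

A restriction like Condition 3 is needed, since a single nonzero entry could be attributed to any slice through it. Condition 4 prevents the lag slices from being the hardest part of the problem.

**Lemma 1.** *(a) The maps $\mathcal T$ and $\mathcal T^*$ send every $V\succeq0$ to a balanced matrix with trace $\asymp\operatorname{tr}V$.*

*(b) The matrix $\phi_\Gamma(V)$ increases with $V$, decreases with $\Gamma$, and is at most $V$ and at most $\Gamma^{-1}$. For $z\ge1$, both $\phi_\Gamma(zV)$ and $\phi_{\Gamma/z}(V)$ are at most $z\phi_\Gamma(V)$. If $\Gamma$ is balanced, $\gamma=\|\Gamma\|$ and $V'\succeq0$, then*

$$\operatorname{tr}\phi_\Gamma(V)\asymp\min(\operatorname{tr}V,1/\gamma),\qquad \phi_\Gamma(V+V')\preceq\phi_\Gamma(V)+C\min(\operatorname{tr}V',1/\gamma)I.\tag{6}$$

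*(c) The margin $\mu$ is nondecreasing, and (5) may be restricted to balanced $S$. For balanced $m$-admissible $S$ and $\gamma=\|\Gamma_m(S)\|$,*

$$m\asymp\gamma\operatorname{tr}S\gtrsim\gamma\operatorname{tr}R+p\min(\gamma\operatorname{tr}V_0,1)+\sum_{g\in\mathcal S}\min(\gamma\rho_g,B).\tag{7}$$

The two main theorems locate the boundary at $\mu=1$. Fix $\epsilon\in(0,1)$.

**Theorem 1.** *Assume Conditions 1–4 and $\mu((1-\epsilon)m)\ge1+\epsilon$. Then Algorithm 1 returns $(\mathcal S,\mathcal L)$ with probability tending to one. The algorithm is randomized, uses polynomially many real arithmetic operations, and is not given $s,R,V_0,(P_g),c_0$ or $\epsilon$.*

**Theorem 2.** *Fix $R,V_0$, and a mode and a profile $P_g$ for each of $s$ labels, subject to Conditions 1 and 2. Place the labels uniformly at random on distinct slices of their modes. Draw the rows of each $U_g$ on its slice independently from $N(0,P_g/B_g)$. If $\mu((1+\epsilon)m)\le1-\epsilon$, then $\mathbb P(\widehat{\mathcal S}=\mathcal S)\to0$ for every estimator, even one that knows $R,V_0$, the modes and the profiles.*

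**Remark 1.** The two theorems apply to the same instances. The random components in Theorem 2 satisfy Condition 3 w.o.p., with $c_0/2$ in place of $c_0$, and their realized profiles are $(1+o(1))P_g$. This perturbation is absorbed by multiplying $S$ and $m$ by $1+o(1)$.

**Corollary 1.** *Let $V_0=0$ and $m^*=\inf\{m:\mu(m)\ge1\}$. The margin hypotheses of Theorems 1 and 2 can be replaced by $m\ge(1+\epsilon)m^*$ and $m\le(1-\epsilon)m^*$, respectively. Moreover,*

$$m^*\asymp\gamma_0\operatorname{tr}R+\sum_{g\in\mathcal S}\min(B,\gamma_0\rho_g),\qquad\gamma_0=\sqrt{B\log d}/\rho_{\min}.$$

*If also $L=1$ and $x_{ij}\sim N(0,I)$, let $\gamma$ solve $\psi(\gamma)=1$. Then*

$$m^*=\frac{\gamma}{\operatorname{tr}\big[(R+E(\gamma)I)^{-1}\big]},$$

*which gives (1) when $n=K=1$.*

**Remark 2.** When $V_0=0$, the energies are comparable and $\operatorname{tr}R\lesssim\sum_g\rho_g$, the threshold has order $s\sqrt{B\log d}$. The number of nonzero coefficients can have order $sB$. In general, the visits should be weighted by $S^{-1}$, which accounts for unlearned signal and can be far from the weight $R^{-1}$ that QIF approximates.

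**Remark 3.** Dense lag slices add to the residual covariance through $E$, and they also mask feature slices through (5). In particular, if $V_0\succ0$ and $\psi(V_0^{-1})\le1-\epsilon$, no polynomial number of subjects suffices.

All proofs are given in the Appendix.

## 4 Algorithm

### 4.1 Selection Algorithm

Put $\omega=\exp(\sqrt{\log d})$. It exceeds every power of $\log d$ and is $d^{o(1)}$. Rounds are indexed by integers $t$ with $|t|\le\lceil\log^2d\rceil$.

Each round receives its own *batch* of $b=\lfloor m/\log^3d\rfloor$ subjects. The other subjects form the *main sample*. In this section and its proofs, $m$ denotes the size of the main sample, which differs from the total by a factor $1-o(1)$. Put $\nu_t=2^{-t}$ and $\tau_t^2=\omega^2\nu_t/m$.

Features are also split. Each is independently assigned to the *fold* $F_t$ with probability $\log^{-3}d$ for each $t$, and otherwise to the main fold $F_*$.

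**Weights.** Stack the main sample into $y\in\mathbb R^{mn}$ and $A_j\in\mathbb R^{mn\times L}$. Given working covariances $\hat R$ and $D_j$, set

$$\Sigma=I_m\otimes\hat R+\sum_jA_jD_jA_j^\top,\qquad G=\Sigma^{-1},\qquad M=\langle G\rangle,\qquad\hat\Gamma=m\mathcal T^*(M),\tag{8}$$

where $\langle\cdot\rangle$ averages the $m$ diagonal $n\times n$ blocks.

**Scan.** Let $\mathcal K$ be a set of slices already found, and call their features *covered*. Given vectors $Y_j\in\mathbb R^L$ and a fold $F$, let $J$ be the set of uncovered features in $F$. Let $C_J$ and $C_g$ be the averages of $Y_jY_j^\top$ over $J$ and over $g\cap J$. Then $\mathrm{Scan}(Y,F,\mathcal K)$ returns every $g\notin\mathcal K$ with

$$Q_g:=\frac{|g\cap J|}{2}\operatorname{tr}\big[(C_J^{-1}C_g-I)^2\big]>2\log d+(\log d)^{3/4}.\tag{9}$$

**Working covariances.** For a set $c$ of features, put

$$\tilde D(c)=(1+\omega^{-4})|c|^{-1}\sum_{j\in c}Y_jY_j^\top-\tau_t^2I.$$

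Let $D(c)=\tilde D(c)$ if its trace exceeds $\omega^{-3}\tau_t^2$, and $D(c)=0$ otherwise. Assign $D_j$ as follows.

- For $g\in\mathcal K$, the features covered only by $g$ form a *cell* $g^\circ$. They receive $D(g^\circ)$.
- A feature covered more than once is a singleton cell. It receives $4\|Y_j\|^2I$ if $\|Y_j\|^2>\omega\tau_t^2$, and zero otherwise.
- All uncovered features receive $D_0=D(c)$, where $c$ is the uncovered part of $F_t$. We write $\tilde D_0=\tilde D(c)$. These features form two cells, one inside $F_*$ and one outside it.

A feature or cell is *fitted* if its working covariance is nonzero.

**Algorithm 1.** Start with $\mathcal K=\widehat{\mathcal S}=\emptyset$ and $\hat W=0$. Let $H=\mathcal T^*(I)$. For $t$ in increasing order:

1. On batch $t$, compute $e_i=y_i-\sum_jA_{ij}\hat w_j$. Leave the loop if $b^{-1}\sum_i\|e_i\|^2>\omega\nu_t$.
2. Set $Y_j=\hat w_j+b^{-1}H^{-1}\sum_iA_{ij}^\top e_i+\zeta_j$. Here the $\zeta_j$ are independent $N(0,\tau_t^2I-C_e)$, and $C_e=b^{-2}H^{-1}\mathcal T^*(\sum_ie_ie_i^\top)H^{-1}$.
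3. Compute the working covariances $D_j$.
4. Consider every symmetric $\hat R$ with entries in $(\nu_t/\log^2d)\mathbb Z$ and eigenvalues in $[\nu_t/\log d,\,2\nu_t]$. Check whether $\operatorname{tr}M\ge1/(\omega\nu_t)$ and $y^\top Gy\le\omega m$. If so, put $\hat\Lambda=(D_0+\hat\Gamma^{-1})^{-1}$ and $Z_j=A_j^\top Gy+\zeta_j'$, with independent $\zeta_j'\sim N(0,\hat\Lambda/\omega)$. Add $\mathrm{Scan}(Z,F_*,\mathcal K)$ to $\widehat{\mathcal S}$.
5. Set $\hat w_j=D_jA_j^\top Gy$, using $\hat R=\nu_tI/\log d$. Add $\mathrm{Scan}(Y,F_t,\mathcal K)$ to both $\mathcal K$ and $\widehat{\mathcal S}$.

Finally, take $Y$ from the last completed round $t$. Return $\widehat{\mathcal S}$ and the lags $\ell$ for which the average of $Y_{j\ell}^2$, over features outside the slices of $\widehat{\mathcal S}$, exceeds $\tau_t^2(1+\omega/\sqrt p)$. If an operation is undefined, return an arbitrary answer.

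### 4.2 Convergence Analysis

Assume the hypotheses of Theorem 1. By Condition 3 and the matrix Chernoff bound, w.o.p. every fold $F$, with inclusion probability $\pi_F$, satisfies

$$|g\cap F|=(1+O(d^{-c}))\pi_FB_g,\qquad\sum_{j\in F}u_{gj}u_{gj}^\top=(1+O(d^{-c}))\pi_FP_g\tag{10}$$

for all slices $g$. Here $U_g=0$ and $P_g=0$ for inactive slices. We condition on such folds.

Choose a balanced $(1-\epsilon/2)m$-admissible matrix whose value in (5) is at least $1+\epsilon/2$. If $V_0=0$, scale it up until this value equals $1+\epsilon/2$; Lemma 1(b) shows that it stays admissible. Dividing it by $1-\epsilon/2$ gives $S_*$ and $\Gamma_*=\Gamma_m(S_*)$ with

$$\Phi_m(S_*)\preceq(1-\epsilon/2)S_*,\qquad \psi(\Lambda_*)\ge1+\epsilon/2,\qquad\Lambda_*=(V_0+\Gamma_*^{-1})^{-1}.\tag{11}$$

Since $\Lambda_*\preceq\Gamma_*$, we have $\|\Gamma_*\|\rho_{\min}\gtrsim\sqrt{B\log d}$, with matching order when $V_0=0$. By (7) and Condition 2, $m\gtrsim s\sqrt B$ and $d^{-C}\le\operatorname{tr}S_*\le d^C$.

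Define $t_*$ by $\operatorname{tr}S_*\in(\nu_{t_*}/2,\nu_{t_*}]$. For $t\le t_*$, put $S_t=2^{t_*-t}S_*$ and $\Gamma^t=\Gamma_m(S_t)$. By Lemma 1(b), $\Phi_m(S_t)\preceq(1-\epsilon/2)S_t$.

**Lemma 2.** *There are independent standard Gaussian $p\times L$ matrices $\Xi_t$, independent of $W$ and the main sample, such that with probability $1-o(1)$, Step 2 gives $Y=W+\tau_t\Xi_t$ whenever it is executed.*

The *ideal run* uses these matrices in every round and never stops early. Its sets $\mathcal K$ and matrices $D_j$ are independent of the main sample.

The next lemma concerns (8) for any nonrandom $\hat R,D_j\succeq0$ and $d^c\le m\le d^C$. Let $G_j$ be $G$ with the $j$th term removed from $\Sigma$. Put $\Gamma_j=A_j^\top G_jA_j$ and $E_D(\Gamma)=\sum_j\phi_\Gamma(D_j)$.

**Lemma 3.** *(a) Suppose $\max_j\|G_j\|=\tilde O(1/\nu)$. Then w.o.p., on the event $\operatorname{tr}M\ge1/(\omega\nu)$,*

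$$\Gamma_j=(1+\tilde O(m^{-1/2}))\hat\Gamma\ \text{ for all }j,\qquad M=(1+o(1))\big(\hat R+\mathcal T(E_D(\hat\Gamma))\big)^{-1}.$$

*In (b) and (c), let $S$ be balanced with trace $\nu$.*

*(b) Suppose $\hat R\succeq\nu I/\log d$, $\|D_j\|\le d^C\nu$, and $\hat R+\mathcal T(E_D(\Gamma_m(S)))\preceq(1-\delta)S$ for a fixed $\delta>0$. Then $M\succeq S^{-1}$ w.o.p.*

*(c) Suppose $\hat R=R$ and $R+\mathcal T(E_D(\Gamma'))=(1+o(1))S$, where $\Gamma'=(1+\epsilon)\Gamma_m(S)$. Then w.o.p. $\Sigma$ is invertible, $\|G\|\lesssim1/\nu$ and $\hat\Gamma\preceq(1-\epsilon/3)\Gamma'$.*

### 4.3 Slice Support

Write $U=\sum_{g\in\mathcal S}U_g$. A subscript $J$ on $U$ or $Y$ restricts the rows to $J$.

**Lemma 4.** *Fix a fold $F$ and a set $\mathcal K\subset\mathcal S$. Suppose*

$$Y_J=(U_JN+O\Theta+\Xi)T,\qquad\Theta=\tilde O(1),\qquad\max_{g\in\mathcal S\setminus\mathcal K}\operatorname{tr}(N^\top P_gN)=\tilde O(\sqrt B).\tag{12}$$

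*Here $O$ is nonrandom with $L$ orthonormal columns, $\Xi$ is standard Gaussian, and $N,\Theta,T$ are random $L\times L$ matrices with arbitrary dependence and $T$ invertible. Outside an event of probability $\exp(-(\log d)^{3/4}/3)$, the scan has these properties:*

*(a) It returns no inactive slice.*

*(b) It returns every $g\notin\mathcal K$ with $\sqrt{\pi_F}\,a_g(NN^\top)\ge3\sqrt{\log d}$.*

*(c) If $F=F_*$ and $NN^\top\succeq(1-o(1))\Lambda_*$, it returns $\mathcal S\setminus\mathcal K$.*

For a cell $c$, let $V_c=|c|^{-1}\sum_{j\in c}w_jw_j^\top$. The error and the unfitted features together have covariance $R_D=R+\mathcal T(\sum_{j:D_j=0}w_jw_j^\top)$.

**Lemma 5.** *With probability $1-o(1)$, the ideal run always has $\mathcal K\subset\mathcal S$, and at the start of each round,*

$$P_g\preceq C\sqrt B\log^2d\,(V_0+\tau_t^2I)\qquad(g\in\mathcal S\setminus\mathcal K).\tag{13}$$

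*For $t\le t_*$, there are at most $d^{-c}\min(m,p)$ fitted cells, the working covariance of each dominates its $V_c$, and*

$$R_D+\mathcal T(E_D(\Gamma^t))\preceq(1-\epsilon/3)S_t.\tag{14}$$

**Lemma 6.** *Consider a round of the ideal run that starts with $\mathcal K\subset\mathcal S$ and (13). Conditionally on $\mathcal K$, each matrix $Z_J$ in Step 4 has the form (12) on the event that the checks are passed. With probability $1-o(1)$, some $\hat R$ in round $t_*$ passes the checks and gives $NN^\top\succeq(1-o(1))\Lambda_*$.*

## 5 Conclusion

The equation $\mu(m)=1$ separates possible from impossible selection in the latent slice model, and polynomial-time computation loses nothing to first order. The theorems assume a linear link, fixed numbers of visits and lags, Gaussian lag slices, and Gaussian covariates that are independent across features. Algorithm 1 is designed for asymptotic optimality, and we make no claim about its behavior in small samples. Correlated features and binary outcomes remain open.

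## Appendix

We use two standard facts. A quadratic form with matrix $X$ in a standard Gaussian vector deviates from its mean by $\tilde O(\|X\|_F)$, by the Hanson–Wright inequality. A polynomial of bounded degree in Gaussian variables is $\tilde O$ of its $L^2$ norm, by hypercontractivity.

For a set $J$ of features, let $A_J=[A_j]_{j\in J}$ and $\Delta_J(V)=\sum_{j\in J}(A_jVA_j^\top-I_m\otimes\mathcal T(V))$. For nonrandom symmetric $V,X$ and $m\ge d^c$, w.o.p.

$$\begin{gathered}\|\Delta_J(V)\|\lesssim\|V\|(\sqrt{m|J|}+m),\qquad\|\Delta_J(V)\|_F=\tilde O(\|V\|m\sqrt{|J|}),\\ A_J^\top XA_J=I\otimes m\mathcal T^*(\langle X\rangle)+\tilde O\big(\|X\|(\sqrt{m|J|}+|J|)\big).\end{gathered}\tag{15}$$

The operator bounds follow from Hanson–Wright and a $1/4$-net of the unit sphere. The Frobenius bound follows from its second moment.

**Proof of Lemma 1.** (a) For nonzero $u,v$, the coefficients of $x_{11}$ in $u^\top A_{11}v$ form the convolution of two nonzero finite sequences, which is nonzero. Compactness gives $\mathbb E(u^\top A_{11}v)^2\asymp\|u\|^2\|v\|^2$, and (a) follows.

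(b) We have $\phi_\Gamma(V)=\Gamma^{-1}-\Gamma^{-1}(V+\Gamma^{-1})^{-1}\Gamma^{-1}$, which equals $(V^{-1}+\Gamma)^{-1}$ for $V\succ0$. These formulas give monotonicity, the two upper bounds, scaling and the trace estimate. The first formula also bounds the norm of $\phi_\Gamma(V+V')-\phi_\Gamma(V)$ by both $\|\Gamma^{-1}\|$ and $\|\Gamma^{-1}\|^2\|\Gamma\|^2\|V'\|$.

(c) The matrix $\Phi_m(S)$ increases with $S$ and decreases with $m$. Thus an admissible $S$ stays admissible as $m$ grows. Replacing it by $\Phi_m(S)$ makes it balanced, preserves admissibility and increases $\Gamma_m(S)$. Taking traces and using (6) gives (7). □

**Proof of Lemma 2.** Condition on $W$, the main sample and the earlier rounds. Let $v=\mathbb E\|e_i\|^2\asymp\operatorname{tr}R+\|W-\hat W\|_F^2$. By Chebyshev's inequality, the average in Step 1 is within a factor two of $v$, except with probability $O(1/b)$. We may therefore assume $v\le2\omega\nu_t$. If Step 2 is reached, $\|C_e\|/\tau_t^2\lesssim\log^3d/\omega$.

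Let $\Pi$ project onto an $L$-dimensional subspace of $\mathbb R^p$ containing the columns of $W-\hat W$. The residuals depend on the covariates only through their $\Pi$-components. Given these components and the errors, $(I-\Pi)(Y-W)$ has exactly the law of $\tau_t(I-\Pi)\Xi$, with $\Xi$ standard Gaussian.

The part $\Pi(Y-W)$ is conditionally an independent Gaussian vector of dimension $L^2$, with covariance $I\otimes(\tau_t^2I-C_e)$. Its conditional mean is an average of $b$ independent centered terms, and has expected squared norm $O(v/b)$.

The expected total variation distance to $W+\tau_t\Xi$ is therefore $O((\log^3d/\omega)^{1/2})$. Apply a maximal coupling in each round. This makes $\Xi_t$ independent of all conditioning variables, and the failure probabilities sum to $o(1)$. □

**Proof of Lemma 3.** (a) The matrix $G_j-G$ has rank at most $L$ and norm at most $\|G_j\|$. Hence $\langle G_j\rangle=M+\tilde O(1/(m\nu))$. Since $A_j$ is independent of $G_j$, (15) gives the claim about $\Gamma_j$.

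By Woodbury's formula, $\Sigma G=I$ can be written as

$$I=(I\otimes\hat R)G+\sum_jA_j\phi_{\Gamma_j}(D_j)A_j^\top G_j.$$

Hanson–Wright gives $\langle A_jVA_j^\top G_j\rangle=\mathcal T(V)M+\tilde O(\|V\|/(\nu\sqrt m))$. By linearity this holds simultaneously for all $V$. With $\hat E=E_D(\hat\Gamma)$ and $\hat S=\hat R+\mathcal T(\hat E)$, we obtain

$$I=\hat SM+\tilde O(m^{-1/2})\operatorname{tr}\hat E\,\operatorname{tr}M.$$

Lemma 1(a) gives $\operatorname{tr}(\hat SM)\gtrsim\operatorname{tr}\hat E\operatorname{tr}M$. Taking traces shows that this product is bounded. All eigenvalues of $\hat SM$ are therefore $1+o(1)$.

(b) For $z\ge1$, let $M(z)$ be $M$ with $\hat R$ replaced by $\hat R_z=\hat R+\delta(z-1)S/2$. Lemma 1(b) gives

$$\hat R_z+\mathcal T(E_D(\Gamma_m(zS)))\preceq(1-\delta/2)zS.$$

Put $z_k=(1+\delta/4)^k$. For some $k=O(\log d)$, the bound $\|\Sigma\|\le d^{C}\nu$ gives $M(z_k)\succeq(z_kS)^{-1}$ w.o.p.

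Suppose this inequality holds at $k+1$. By monotonicity, $M(z_k)\succeq(z_{k+1}S)^{-1}$. Part (a) applies at scale $z_k\nu$, and its matrix $\hat S$ is at most $(1-\delta/2)z_{k+1}S\preceq(1-\delta/4)z_kS$. So the inequality holds at $k$. Descend to $k=0$.

(c) We use the smallest singular value bound of Bandeira et al. (2023, Section 3). Let $X$ be a centered $q_1\times q_2$ matrix with jointly Gaussian entries. Let $v^2$ be the norm of the covariance matrix of its entries, and let $\sigma^2=\max(\|\mathbb EXX^\top\|,\|\mathbb EX^\top X\|)$. With probability at least $1-e^{-x^2}$,

$$\lambda_{\min}(XX^\top)^{1/2}\ge\lambda_{\min}(\mathbb EXX^\top)^{1/2}-\|\mathbb EX^\top X\|^{1/2}-C\big(\sqrt{v\sigma}\log^{3/4}(q_1+q_2)+vx\big).$$

Fix a small $\delta>0$. If $\operatorname{tr}R\ge\delta\nu$, Condition 2 gives $\|G\|\lesssim1/\nu$. Otherwise, take $X=(I\otimes S^{-1/2})[A_j\phi_{\Gamma'}(D_j)^{1/2}]_j$. Using $\phi_{\Gamma'}(D_j)\preceq\Gamma'^{-1}$, we have

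$$\mathbb EXX^\top\succeq(1-C\delta-o(1))I,\qquad\mathbb EX^\top X\preceq I/(1+\epsilon),\qquad\sigma\lesssim1,\qquad v^2\lesssim1/m.$$

For $\delta$ small enough, $XX^\top\succeq cI$ w.o.p. Since $\phi_{\Gamma'}(D_j)\preceq D_j$, we again get $\|G\|\lesssim1/\nu$.

Removing $o(m)$ features changes $E_D(\Gamma')$ by $o(\nu)$ and preserves the hypothesis. Thus the same bound holds for every $G_j$, and (a) applies.

If $\operatorname{tr}M<1/(\omega\nu)$, the claim about $\hat\Gamma$ is immediate. Otherwise, let $z$ be minimal with $\hat\Gamma\preceq z\Gamma'$. Lemma 1(b) gives $\hat S\succeq(1-o(1))S/\max(z,1)$. By (a),

$$z\le(1+o(1))\max(z,1)/(1+\epsilon),$$

so $z\le1-\epsilon/3$. □

**Proof of Lemma 4.** The statistic (9) does not depend on $T$, so take $T=I$. For $g\notin\mathcal K$, at most $CsB/d$ of its features are covered. Hence $b_g:=|g\cap J|=(1+O(d^{-c}))\pi_FB_g$.

The restriction of $U$ to $g\cap J$ differs from that of $U_g$ to $F$ in two ways. Covered rows are deleted, and other components $U_h$ with $h\notin\mathcal K$ are added. After multiplication by $N$, both changes have squared Frobenius norm $\tilde O(d^{-c_0}\sqrt B)$. This follows from Condition 3, because each feature lies in only $K$ slices.

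By (10), the Gram matrix of $U_JN+O\Theta$ on $g\cap J$ is $\pi_FN^\top P_gN+\tilde O(d^{-c}\sqrt B)$. The columns of this signal lie in a nonrandom space of dimension at most $2L$. Their inner products with the columns of $\Xi$ are therefore $\tilde O(B^{1/4})$.

The same reasoning on all of $J$ gives $C_J=I+\tilde O(p^{-1/2}+s\sqrt B/p)$, so $\sqrt B\,\|C_J-I\|\le d^{-c}$. Consequently, w.o.p.,

$$\big|\sqrt{Q_g}-\sqrt{\pi_F}\,a_g(NN^\top)\big|\le\chi_g+d^{-c},\qquad\chi_g=\frac{\|\sum_{j\in g\cap J}(\xi_j\xi_j^\top-I)\|_F}{\sqrt{2b_g}},$$

where $\xi_j^\top$ are the rows of $\Xi$.

For symmetric $X$ with $\|X\|_F=1$, the sum $(2b_g)^{-1/2}\sum_j(\xi_j^\top X\xi_j-\operatorname{tr}X)$ exceeds $x+x^2/\sqrt{2b_g}$ with probability at most $e^{-x^2/2}$. A net of mesh $1/\log d$ in this fixed-dimensional sphere gives

$$\mathbb P(\chi_g>x)\le(\log d)^Ce^{-x^2/2}\qquad(0\le x\le3\sqrt{\log d}).$$

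By a union bound, every $\chi_g+d^{-c}$ is below the square root of the threshold in (9), outside an event of the stated size. This proves (a) and (b).

For (c), order the active slices by $a_g(\Lambda_*)$. Except with probability $(\log d)^C\sum_{r\le s}r^{-1}d^{-\epsilon^2/64}$, each undiscovered slice, of rank $r$ say, has $\chi_g\le\sqrt{2\log r}+(\epsilon/8)\sqrt{2\log d}$. Now apply (11). □

**Proof of Lemma 5.** *The set $\mathcal K$.* Bound (13) is immediate in the first round. At the start of round $t$, the set $\mathcal K$ depends only on earlier folds. The rows of $U_0+\tau_t\Xi_t$ in $F_t$ are thus conditionally i.i.d. $N(0,V_0+\tau_t^2I)$.

Lemma 4 applies with $N=(V_0+\tau_t^2I)^{-1/2}$. It adds no inactive slice, and it leaves only slices with $a_g(NN^\top)<3\log^2d$. Halving $\tau_t^2$ at most doubles $NN^\top$. This proves (13) by induction, with a constant independent of $t$.

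*The working covariances.* Write $\tau=\tau_t$. Given $W$ and $\mathcal K$, the average of $Y_jY_j^\top$ over $c=g^\circ$ is $(1+\tilde O(B^{-1/2}))(V_c+\tau^2I)$. Over the uncovered part of $F_t$, it is $(1+O(d^{-c}))(V_0+\tau^2I)$, as in the proof of Lemma 4. Hence

$$V\preceq\tilde D\preceq V+2\omega^{-4}(V+\tau^2I)\tag{16}$$

for $(V,\tilde D)=(V_{g^\circ},\tilde D(g^\circ))$ and for $(V_0,\tilde D_0)$.

For each uncovered cell, bound the Gram matrix of $U_0$ by its Gram matrix on the whole of $F_*$, or on the whole complement. Covered features are a fraction $\tilde O(s/d)$ of either set. Together with (13), this gives $V_c\preceq V_0+d^{-c}(V_0+\tau^2I)\preceq\tilde D_0$.

Also, $\|Y_j-w_j\|^2\le\omega\tau^2/4$ for all $j$, w.o.p. A fitted singleton therefore has $\|w_j\|^2\ge\omega\tau^2/4$ and $w_jw_j^\top\preceq D_j\preceq16\|w_j\|^2I$. An unfitted singleton has $\|w_j\|^2\le3\omega\tau^2$.

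*The bound (14).* Let $t\le t_*$, $\phi=\phi_{\Gamma^t}$, $\gamma=\|\Gamma^t\|\asymp\omega^2/\tau^2$ and $e=\operatorname{tr}E(\Gamma^t)\lesssim\nu_t$. Define the *cost* of feature $j$ as $\phi(D_j)$ if it is fitted, and as $w_jw_j^\top$ otherwise. It suffices to bound the total cost by $E(\Gamma^t)+o(e)I$.

In (16), a fitted $\tilde D$ has $\omega^{-4}\tau^2\lesssim\omega^{-1}\min(\operatorname{tr}V,1/\gamma)$. An unfitted one has $\gamma\operatorname{tr}V\lesssim1/\omega$. By Lemma 1(b):

- A cell $c=g^\circ$ costs at most $|c|\phi(V_c)+o(|c|\operatorname{tr}\phi(V_c))I$.
- If $D_0\ne0$, the uncovered features cost at most $p\phi(V_0)+o(e)I$.
- A singleton costs at most $C\omega^3\min(\|w_j\|^2,1/\gamma)I$.

Suppose first that $\gamma\operatorname{tr}V_0\ge1$. Then $D_0\ne0$, $e\gtrsim p/\gamma$ and $p\lesssim m$. Only $O(d^{-c_0}p)$ features are covered, so their cost is $o(e)$. Both (14) and the cell count follow.

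Suppose now that $\gamma\operatorname{tr}V_0<1$. By (13), $\gamma\rho_h=\tilde O(\sqrt B)$ for $h\in\mathcal S\setminus\mathcal K$, so these energies sum to $O(e)$. Let $W'$ be the sum of two parts: $U_0$ restricted to the active slices, and each such $U_h$ restricted to the features it shares with other active slices. Then $\|W'\|_F^2\lesssim d^{-c_0}e$.

On $g^\circ$, we have $W-W'=U_g$. On an uncovered feature, it equals a row of $U_0$, a row of a single $U_h$, or zero. We use

$$(x+x')(x+x')^\top\preceq(1+\omega^{-1})xx^\top+(1+\omega)x'x'^\top.$$

By (6), and because $z\phi(P/z)$ increases with $z$, the cells $g^\circ$ cost at most $\sum_{g\in\mathcal K}B_g\phi(P_g/B_g)+o(e)I$. If $D_0=0$, the uncovered features cost at most $pV_0+\sum_{h\notin\mathcal K}P_h+o(e)I$. In that case $\gamma V_0$ and $\gamma P_h/B_h$ are $o(1)$, so this matches the remaining terms of $E(\Gamma^t)$.

Finally, Condition 3 gives

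$$\sum_{j\text{ singleton}}\min(\|w_j\|^2,1/\gamma)\lesssim\|W'\|_F^2+\sum_g\min\Big(d^{-c_0}\rho_g,\frac{sB}{d\gamma}\Big)\lesssim d^{-c_0}e.$$

The singletons therefore cost $o(e)$, and only $O(d^{-c_0}m)$ of them are fitted. There are also only $O(d^{-c_0}p)$ singletons in total, and at most $s+2$ other cells. Since $m\gtrsim s\sqrt B$, the count follows. □

**Proof of Lemma 6.** Let $J$ be the uncovered part of $F_*$, and let $\nu=\nu_t$. Condition on all the $\Xi_t$ and on the rows of $U_0$ outside $J$. This fixes $\mathcal K$ and every $D_j$. The rows of $U_0$ in $J$ remain i.i.d. Gaussian, because $\mathcal K$ does not depend on the main fold.

By (16) and $\hat\Gamma\preceq C(m\log d/\nu)I$,

$$\hat\Lambda\preceq\omega^3(V_0+\tau_t^2I)^{-1}.\tag{17}$$

Choose $O$ with $L$ orthonormal columns whose span contains the columns of $U_J$. Put $\Pi=OO^\top$ and write $Z$ for $Z_J$.

*The component $\Pi Z$.* Rotate the features of $J$ so that the columns of $O$ become the first $L$ coordinates. This leaves $\Sigma$ unchanged. Let $\tilde A$ be the design of these $L$ features and $\tilde w$ their stacked coefficients. Let $G_-$ be $G$ with these features removed, and let $y_-=y-\tilde A\tilde w$. Then $\tilde A$ is independent of $(G_-,y_-)$.

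Put $\tilde\Gamma=\tilde A^\top G_-\tilde A$, $\tilde\Lambda=(I\otimes D_0+\tilde\Gamma^{-1})^{-1}$ and $v=\tilde A^\top G_-y_-$. Woodbury's formula gives

$$\tilde A^\top Gy=\tilde\Lambda(\tilde w+\tilde\Gamma^{-1}v).\tag{18}$$

By (15) and the first check, $\tilde\Gamma$ and $\tilde\Lambda$ equal $I\otimes\hat\Gamma$ and $I\otimes\hat\Lambda$ up to factors $1+\tilde O(m^{-1/2})$. By (13) and (17), $\tilde w^\top\tilde\Lambda\tilde w=\tilde O(s\sqrt B)=\tilde O(m)$. The part of $\tilde w$ due to $U_0$ is $\tilde O(1)$ in this norm.

Put $q=y_-^\top G_-y_-$. Independence gives $v^\top\tilde\Gamma^{-1}v=\tilde O(q/m)$. Woodbury's formula also gives

$$q\le y_-^\top Gy_-+v^\top\tilde\Gamma^{-1}v\le2y^\top Gy+2\tilde w^\top\tilde\Lambda\tilde w+\tilde O(q/m).$$

By the second check, $q=\tilde O(m)$, so $v^\top\tilde\Gamma^{-1}v=\tilde O(1)$. Using $\tilde\Lambda\preceq\tilde\Gamma$ in (18), and including the noise $\zeta'$, we obtain

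$$\Pi Z=U_J\hat\Lambda+O\Theta'\hat\Lambda^{1/2},\qquad\Theta'=\tilde O(1).$$

*The component $(I-\Pi)Z$.* Apply any rotation that fixes $O$ to the covariates, to $U_0$ and to $\zeta'$ on $J$. This preserves their joint law, leaves $y$ and $\Sigma$ unchanged, and rotates $Z$. Given its Gram matrix, $(I-\Pi)Z$ is therefore uniformly oriented. For a standard Gaussian $\Xi$, we can write

$$(I-\Pi)Z=(I-\Pi)\Xi T,\qquad T=(\Xi^\top(I-\Pi)\Xi)^{-1/2}(Z^\top(I-\Pi)Z)^{1/2}.$$

Thus $T^\top T=(1+o(1))Z^\top(I-\Pi)Z/|J|$. Projecting out the columns of $O$ and of $Z-\zeta'$ removes at most $2L$ dimensions from $\zeta'$. Hence $T^\top T\succeq\hat\Lambda/(2\omega)$ w.o.p.

Together with (13) and (17), this proves (12), with $N=\hat\Lambda T^{-1}$ and $\Theta=\Theta'\hat\Lambda^{1/2}T^{-1}-O^\top\Xi$.

*A good grid point.* Now let $t=t_*$, and condition on all of $W$. The grid contains $\hat R$ with $R_D\preceq\hat R\preceq R_D+3\nu I/\log d$. By (14) and Lemma 3(b), $M\succeq S_*^{-1}$. The first check is passed, and (16) gives $\hat\Lambda\succeq(1-o(1))\Lambda_*$. Since $NN^\top=\hat\Lambda(T^\top T)^{-1}\hat\Lambda$, it remains to show that

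$$y^\top Gy\lesssim m,\qquad|J|^{-1}\sum_{j\in J}A_j^\top Gyy^\top GA_j\preceq(1+o(1))\hat\Lambda.\tag{19}$$

Adding $\zeta'$ changes the second bound only by $o(1)\hat\Lambda$.

Retain the fitted cells and the cell $J$. All other features and the errors form independent Gaussian noise, with covariance $I\otimes R'$ say. Then

$$\Sigma':=I\otimes R'+\sum_{c\text{ retained}}\ \sum_{j\in c}A_jV_cA_j^\top\preceq(1+o(1))\Sigma.\tag{20}$$

If $J$ is fitted, this follows from Lemma 5. Otherwise $m\|V_J\|\lesssim\nu/\omega$ and $p\|V_J\|\lesssim\nu$. By (15), the extra term $\Delta_J(V_J)$ has norm $O(\nu/\sqrt\omega)$, which is negligible beside $\hat R$.

The quantities in (19) are invariant under joint rotations of covariates and coefficients within cells. We may thus take the coefficients of each retained non-singleton cell to be $X_c(X_c^\top X_c/|c|)^{-1/2}V_c^{1/2}$, where the $X_c$ are independent standard Gaussian matrices.

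Let $y'$ be obtained by replacing these coefficients by $X_cV_c^{1/2}$ and deleting the fitted singletons. We have $\|X_c(X_c^\top X_c/|c|)^{-1/2}-X_c\|_F=\tilde O(1)$. By (20) and the cell count,

$$\|G^{1/2}(y-y')\|^2\le d^{-c}\min(m,p).\tag{21}$$

Given the retained design, $G^{1/2}y'$ is centered Gaussian with covariance at most $(1+o(1))I$. This proves the first bound in (19).

Let $\mathcal B=G^{1/2}A_J(I\otimes\hat\Lambda^{-1/2})$. By (15) and Woodbury's formula, $A_J^\top GA_J\preceq I\otimes(D_0+\beta^{-1}I)^{-1}$, with $\beta=\tilde O((m+p)/\nu)$. Hence $\|\mathcal B\|^2/|J|=\tilde O(1/m+1/p)$. By (21), we may replace $y$ by $y'$ in the second bound of (19).

After this replacement, the conditional mean is at most $(1+o(1))\hat\Lambda$. Indeed, $A_j^\top GA_j=(D_0+\Gamma_j^{-1})^{-1}$, and Lemma 3(a) applies. After whitening by $\hat\Lambda^{-1/2}$, each direction gives a positive Gaussian quadratic form with bounded trace and operator norm $\tilde O(1/m+1/p)$. Its fluctuation is $o(1)$ by Hanson–Wright. Finitely many directions determine the matrix, so (19) follows. □

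**Proof of Theorem 1.** We first show that round $t_*$ is executed. Consider Step 5 of an ideal round $t\le t_*$, conditionally on $W$ and the $D_j$.

Randomly rotating the coefficients within each fitted cell does not change the law of $\|\hat W-W\|_F$. After rotation, the fitted rows are centered and uncorrelated, with covariances at most $D_j$. The remaining noise has covariance $R_D\preceq(\log d)\hat R$.

The estimator is linear in $y$. Given the fitted design, its mean squared error on the fitted rows is therefore at most $\log d$ times its error in the Gaussian model with covariances $(\hat R,D_j)$. The latter error is $\sum_j\operatorname{tr}\phi_{\Gamma_j}(D_j)$. By (14) and Lemma 3(a,b), it is $O(\nu_t)$ w.o.p. The unfitted energy and $\operatorname{tr}R$ are also $O(\nu_t)$.

By Markov's inequality, the next residual variance is at most $\sqrt\omega\,\nu_t$, except with probability $O(\log d/\sqrt\omega)$. Step 1 of the next round then passes with probability $1-O(1/b)$. The first round passes by Condition 2. Summing over rounds and using Lemma 2, we see that with probability $1-o(1)$ the algorithm executes round $t_*$ and agrees with the ideal run until it stops.

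There are $(\log d)^{O(1)}$ scans. By Lemmas 4–6, with probability $1-o(1)$ none returns an inactive slice, and round $t_*$ finds every remaining active slice. Thus $\widehat{\mathcal S}=\mathcal S$.

Outside the active slices, the average of $Y_{j\ell}^2$ is $((V_0)_{\ell\ell}+\tau_t^2)(1+O(\log d/\sqrt p))$ w.o.p. in every ideal round. For $t\ge t_*$,

$$\tau_t^2/\sqrt p\lesssim\omega^2/(\|\Gamma_*\|\sqrt p)\lesssim\omega^2d^{-1/2}\rho_{\min}/B.$$

Condition 4 now shows that the selected lags are exactly $\mathcal L$. Each of the $(\log d)^{O(1)}$ fits and scans takes polynomial time. □

**Proof of Theorem 2.** If $m<\sqrt B$, increase it to $\lceil\sqrt B\rceil$. This can only help the estimator, and (7) shows that the margin is then $o(1)$. So assume $m\ge\sqrt B$.

Iterate $\Phi_{(1+\epsilon)m}$ from $R+\mathcal T(pV_0+\sum_gP_g)$. The iterates are decreasing, balanced and admissible. For each $d$, their traces stay away from zero, either because $R\succ0$ or because $V_0=0$ and the margin is finite. They converge to a fixed point $S$. Put

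$$\nu=\operatorname{tr}S,\qquad\Gamma'=(1+\epsilon)\Gamma_m(S),\qquad\Lambda'=(V_0+\Gamma'^{-1})^{-1}.$$

Since $\psi(\Lambda')\le1-\epsilon$, there are an integer $r$ and a set $\mathcal W$ of between $r/K$ and $r$ labels, all of one mode, such that

$$a_g(\Lambda')\le(1-\epsilon)(\sqrt{2\log d}+\sqrt{2\log r})\qquad(g\in\mathcal W).\tag{22}$$

Let $\delta=\min(\epsilon,c_0)/4$. Reveal the locations of all other labels. Also reveal a set $\mathcal H$ of $\lceil d^{1-2\delta}\rceil$ slices, consisting of the locations of $\mathcal W$ and randomly chosen inactive slices of the same mode. The remaining assignment $\pi:\mathcal W\to\mathcal H$ is a uniform injection. A *move* $(g,h)$ transfers label $g$ to a vacant slice $h\in\mathcal H$.

*Step 1: reduction to moves.* It suffices to show that, with probability $1-o(1)$, the likelihood ratios of all moves relative to $\pi$ sum to at least $d^c$.

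To see this, fix the data and a guess for the set $\pi(\mathcal W)$. Any assignment arises by one move from at most one assignment whose image is the guess. Therefore the assignments that have this image, and whose ratios sum to at least $d^c$, have total posterior probability at most $d^{-c}$.

*Step 2: the covariance of a move.* Put $V_g=P_g/B_g$ and $D_j=V_0+\sum_{g\ni j}V_g$. Given the locations and the design, $y\sim N(0,\Sigma)$, with $\Sigma$ as in (8) and $\hat R=R$. By (6),

$$\|E_D(\Gamma')-E(\Gamma')\|\lesssim(s/d)\operatorname{tr}E(\Gamma').$$

So Lemma 3(c) applies, also after deleting any $o(m)$ features.

We show that, in this experiment or a more informative centered Gaussian one, a move changes the whitened covariance from $I$ to $I+N_{gh}$, where w.o.p.

$$\begin{gathered}\|N_{gh}\|\le d^{-c},\\ \tfrac12\operatorname{tr}(N_{gh}N_{g'h'})=\operatorname{tr}(M_gM_{g'})(1_{g=g'}+1_{h=h'})+O(d^{-c}).\end{gathered}\tag{23}$$

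Here $M_g=\Lambda^{1/2}P_g\Lambda^{1/2}/\sqrt{2B_g}$ for some $\Lambda\preceq\Lambda'$ that depends only on the locations and the design.

*Case $m\ge pd^{-\delta}$.* Let $J$ be the set of features in the slices of $\mathcal H$, so $|J|\lesssim md^{-\delta}$. Let $G_-$ be $G$ with these features removed. It does not depend on $\pi$. By Lemma 3(c) and (15), $A_J^\top G_-A_J\preceq I\otimes\Gamma'$ w.o.p.

The left side is the information matrix of the Gaussian shift experiment for $(w_j)_{j\in J}$. The data can thus be simulated from independent observations $w_j+N(0,\Gamma'^{-1})$, $j\in J$. We pass to that experiment.

There, $N_{gh}$ is block diagonal, with blocks $\pm(D_j+\Gamma'^{-1})^{-1/2}V_g(D_j+\Gamma'^{-1})^{-1/2}$ on the two slices involved. By (22), $\operatorname{tr}(V_g\Lambda')\lesssim\sqrt{\log d/B}$. Moreover, $(D_j+\Gamma'^{-1})^{-1}$ is always at most $\Lambda'$. It equals $(1+O(d^{-c}))\Lambda'$ outside a fraction $O(s/d)$ of each slice in $\mathcal H$. This gives (23) with $\Lambda=\Lambda'$.

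*Case $m<pd^{-\delta}$.* Now (7) gives $\operatorname{tr}V_0\lesssim\nu/p$, so $\Lambda'=(1+o(1))\Gamma'$. Take $\Lambda=\hat\Gamma$, which is at most $\Lambda'$ by Lemma 3(c). By (22),

$$v:=\max_{g\in\mathcal W}\|V_g\|=\tilde O\big(\nu/(m\sqrt B)\big).$$

We have $N_{gh}=G^{1/2}(\Delta_h(V_g)-\Delta_{\pi(g)}(V_g))G^{1/2}$. By (15), each $\Delta$ here has operator norm at most $d^{-c}\nu$ and Frobenius norm $\tilde O(\nu)$. It remains to evaluate $\operatorname{tr}(G\Delta_h(V)G\Delta_{h'}(V'))$ for $h,h'\in\mathcal H$ and $V,V'\in\{V_g:g\in\mathcal W\}$.

First delete from both sums the features that lie in active slices of other modes. By (15), the trace changes by $\tilde O(\sqrt{s/d})$. For the remaining features of $h\cup h'$, replace their terms in $\Sigma$ by their expectations. By (15), this changes $\Sigma$ by at most $d^{-c}\nu$ in norm. The new inverse $G^\circ$ is independent of these features, and using it changes the trace by $\tilde O(d^{-c})$.

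Condition on $G^\circ$ and expand the trace over pairs $(j,k)$ of features. Terms with $j\ne k$ are centered, and terms from different unordered pairs are uncorrelated. Each has variance at most

$$Cv^2\,\mathbb E\|G^\circ\Delta_{\{j\}}(V)G^\circ\|_F^2\lesssim v^4m^2/\nu^4.$$

Their sum is therefore $\tilde O(1/m)$.

Terms with $j=k$ occur only if $h=h'$. Each equals $\operatorname{tr}(V\Gamma_j^\circ V'\Gamma_j^\circ)+\tilde O(v^2m/\nu^2)$, where $\Gamma_j^\circ=A_j^\top G^\circ A_j=\hat\Gamma+\tilde O(d^{-c}m/\nu)$. They sum to $B_h\operatorname{tr}(V\hat\Gamma V'\hat\Gamma)+\tilde O(d^{-c})$. This proves (23).

*Step 3: the sum of likelihood ratios.* Condition on locations and a design satisfying (23). Let $\xi$ be the whitened data, which are standard Gaussian, and let $\alpha_g=\|M_g\|_F$. The log-likelihood ratio of a move is

$$-\tfrac12\log\det(I+N_{gh})+\tfrac12\xi^\top\big(I-(I+N_{gh})^{-1}\big)\xi.$$

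By (23), $\|N_{gh}\|_F^2=4\alpha_g^2+o(1)=O(\log d)$. A second-order expansion and Hanson–Wright show that, w.o.p. and uniformly over moves, this log-likelihood ratio equals

$$X_{gh}-\alpha_g^2+o(1),\qquad X_{gh}=\tfrac12(\xi^\top N_{gh}\xi-\operatorname{tr}N_{gh}).$$

Put $f(x)=\log\sum_{g,h}\exp(x_{gh}-\alpha_g^2)$. Let $X'_{gh}=\operatorname{tr}(M_gZ_h)+\alpha_gz_g$, where the $L\times L$ matrices $Z_h$ and scalars $z_g$ are independent standard Gaussians, independent of $\xi$. The covariance of $X'$ is the main term in (23).

For moves $a,a'$ and smooth $F$, Gaussian integration by parts gives

$$\mathbb E[X_aF(X)]=\sum_{a'}\mathbb E\big[\tfrac12\xi^\top N_aN_{a'}\xi\ \partial_{a'}F(X)\big].$$

Differentiate $\mathbb Ef(\sqrt uX+\sqrt{1-u}X')$ in $u$. Since $\sum_{a,a'}|\partial_a\partial_{a'}f|\le2$,

$$|\mathbb Ef(X)-\mathbb Ef(X')|\le\mathbb E\max_{a,a'}\big|\tfrac12\xi^\top N_aN_{a'}\xi-\mathbb EX'_aX'_{a'}\big|=o(1).$$

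The last estimate uses (23) and $\|N_aN_{a'}\|_F\le d^{-c}$. The Gaussian Poincaré inequality also gives $\operatorname{Var}f(X)\le\mathbb E\max_a\|N_a\xi\|^2=O(\log d)$.

To bound $\mathbb Ef(X')$, keep only the label $g$ that maximizes $z_g$, and write $\alpha=\alpha_g$. The maximum differs from $\sqrt{2\log r}$ by $O(1)$ in $L^1$. There are $q\sim d^{1-2\delta}$ vacant slices. Condition on the $z_g$, and bound the sum over $h$ either by Jensen's inequality or by its largest term. This gives

$$\mathbb Ef(X')\ge\mathbb E\Big[\alpha\sqrt{2\log r}-\alpha^2+\max\big(\log q,\ \alpha\sqrt{2\log q}\big)\Big]-o(\log d).$$

If $\alpha\le\frac12\sqrt{\log d}$, the bracket is at least $\log q-\frac14\log d\ge c\log d$. Otherwise, (22) and $\delta\le\epsilon/4$ bound it below by $\alpha(\epsilon/2-o(1))\sqrt{2\log d}\ge c\log d$.

By Chebyshev's inequality, $f(X)\ge(c/2)\log d$ with probability $1-o(1)$. Step 1 completes the proof. □

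**Proof of Corollary 1.** An $m$-admissible matrix is $zm$-admissible for $z\ge1$. When $V_0=0$, this gives $\mu(zm)\ge z\mu(m)$. The stated bounds on $m$ therefore imply the hypotheses of the theorems with a smaller $\epsilon$.

A margin of order at least one requires $\gamma\gtrsim\gamma_0$, so (7) gives the lower bound on $m^*$. For the upper bound, take $S=C(\operatorname{tr}R+\sum_g\min(\rho_g,B/\gamma_0))I$ and $m=C'\gamma_0\operatorname{tr}S$, with large constants.

If $L=1$ and $x_{ij}\sim N(0,I)$, then $\mathcal T(v)=vI$ and $\mathcal T^*(M)=\operatorname{tr}M$. An admissible $S$ with precision $\gamma'$ requires

$$m\ge1\big/\operatorname{tr}\big[(\gamma'R+\gamma'E(\gamma')I)^{-1}\big].$$

The right side increases with $\gamma'$. Equality at $\gamma'=\gamma$ is attained by $S=R+E(\gamma)I$. □
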